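# How Synchronized Must the Gains Be? Worst-Case Error of Distributed Time Synchronization under Arbitrary Mobility

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DiSync algorithm of Liao and Barooah uses an iteration schedule so that nodes with unsynchronized clocks apply equal gains. We determine what this equality is worth when measurement errors are bounded and the undirected measurement graph switches arbitrarily. The network has $n$ nodes, one of them a reference, and the gains are prescribed sequences in $(0,1/(2n)]$. For non-summable gains in fixed proportions, we give an exact product formula for the worst-case amplification of measurement error. It equals $n-1$ for equal gains and can approach $2^{n-1}-1$. For general gains, the amplification is bounded if and only if each node's share of the gain of each pair has bounded variation, up to a defect that is summable against the gains. Consequently, clocks with constant skews need no schedule to keep the error bounded. If skews may wander, however slightly, no non-increasing, vanishing, non-summable function of local time can serve as the gain and guarantee boundedness. Short pauses in communication restore the bound $n-1$.

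**Index Terms:** Time synchronization, difference measurements, uncoordinated gains, measurement bias, switching networks, relaxed projections.

## I. Introduction

A mobile sensor network can synchronize its clocks by estimating log-skews and offsets from difference measurements between neighbors. In DiSync [1], each node corrects its estimate by a decreasing gain times its disagreement with these measurements. This involves a circularity, because nodes need a common time index in order to use a common gain. Liao and Barooah resolve it with a pre-specified iteration schedule. The intervals of that schedule grow geometrically, so only $O(\log T)$ iterations take place by time $T$.

We ask what is lost if each node chooses its own gain, for instance by reading its own clock. The question matters because the measurements are biased, as [1] points out, and unequal gains allow mobility to accumulate the bias.

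For example, let every measurement error be $\pm1$, let node 4 be the reference, and let node 3 have a much smaller gain than nodes 1 and 2. On the path 4–2–1–3, the error of node 3 can settle at 3. If the network then becomes the path 3–2–1, node 3 barely moves and the error of node 1 rises to nearly 5. No fixed connected graph on four nodes has a steady-state error above 3.

Earlier work falls into three groups. The first concerns stochastic approximation with local step sizes [2], including its use in time synchronization [3]. It proves convergence under regularity assumptions on the pattern of updates, whereas we allow every graph sequence.

The second group concerns relaxed projections. With a constant bias and gains in fixed proportions, an update along one edge is a relaxed projection onto a hyperplane in a fixed inner product. Boundedness then follows from Aharoni, Duchet and Wajnryb [4] and Meshulam [5]. These results were recently extended to Hilbert spaces by Bauschke and Tung [6], and to averaged strings and summable perturbations by Reem and Censor [7]. Güntürk and Thao [8] bound the path length of such iterations for linear subspaces. These works keep the inner product fixed and do not identify the optimal constant for our problem. For changing inner products, summable variation is a standard sufficient hypothesis in convergence proofs [9].

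The third group bounds the total motion of averaging systems. It includes the local divergence of Rabani, Sinclair and Wanka [10], the cut-balance method of Hendrickx and Tsitsiklis [11], and the $s$-energy bounds of Chazelle [12] and Chazelle and Karntikoon [13]. The $s$-energy bounds depend on the smallest nonzero weight, so they degenerate as gains vanish.

This paper gives an exact constant and a necessary and sufficient condition. All results assume one reference node, prescribed gains in $(0,1/(2n)]$, bounded errors shared by the two ends of an edge, and arbitrary undirected switching.

- **Theorem 1.** If the gains are non-summable and proportional to $1/\mu_1,\dots,1/\mu_{n-1}$, with $\mu_1\le\dots\le\mu_{n-1}$, the worst-case amplification is exactly
$$\Lambda(\mu):=\prod_{j=1}^{n-1}\Big(1+\frac{\mu_j}{\mu_1+\dots+\mu_j}\Big)-1. \tag{1}$$
A time-invariant bias already gives a worst case of at least $(3\Lambda-1)/4$.
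- **Theorem 2.** For arbitrary gains and every horizon, an explicit pairwise mismatch functional determines the amplification, up to additive and multiplicative constants depending only on $n$.
- **Theorem 3.** Wandering skews can make the amplification infinite for every non-increasing, vanishing, non-summable gain function of local time.

Several ideas in the proofs have precedents. Writing the error as a sum of flows is the device behind local divergence [10]. Our Lyapunov function is a weighted Gini sum, related to the sorted sums of [11]. Our extremal switching is nested, as in the lower bounds of [12], [13]. What we add is a choice of weights for which the upper and lower bounds meet, and a form of the argument that tolerates changing gain ratios.

## II. Problem Formulation

Let $n\ge3$. Node $n$ is the reference, and each node $u\in\mathcal V_b=\{1,\dots,n-1\}$ estimates a scalar $x_u$, its log-skew or its offset. At global time $k=0,1,\dots$, the undirected measurement graph is $\mathcal G(k)$, and the neighbors of $u$ form the set $\mathcal N_u(k)$. No connectivity is assumed. Each edge supplies a measurement
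$$\zeta_{uv}(k)=x_u-x_v+\epsilon_{uv}(k),$$
which its two ends share, as in [1].

**Assumption 1.** $\epsilon_{uv}(k)=-\epsilon_{vu}(k)$ and $|\epsilon_{uv}(k)|\le1$.

The bound 1 fixes the unit of error. A *constant bias* is an error sequence with $\epsilon_{uv}(k)=\gamma_{uv}$ for all $k$. One example is the *index bias* $\gamma_{uv}=\operatorname{sign}(u-v)$. It arises when the node with the larger index always computes the measurement, as suggested in [1], and that computation has a systematic error.

## III. DiSync with Local Gains

Node $u\in\mathcal V_b$ runs the DiSync update with its own gain:
$$\hat x_u(k+1)=\hat x_u(k)+m_u(k)\sum_{v\in\mathcal N_u(k)}\big(\hat x_v(k)+\zeta_{uv}(k)-\hat x_u(k)\big).$$
The reference has $\hat x_n\equiv x_n$ and $m_n\equiv0$.

**Assumption 2.** The gains do not depend on the graphs or the measurements, and $0<m_u(k)\le 1/(2n)$ for $u\in\mathcal V_b$.

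The *share* of $u$ in the pair $\{u,v\}$ is
$$p_{uv}(k):=\frac{m_u(k)}{m_u(k)+m_v(k)}.$$

Let $e_u=\hat x_u-x_u$. The *amplification* $W(s,T)$ is the maximum of $|e_u(T)|$, given $e(s)=0$, over all nodes, all graph sequences and all errors satisfying Assumption 1. We write $W^\gamma(s,T)$ for the same maximum with the errors fixed at a constant bias $\gamma$. Both quantities are non-decreasing in $T$, since graphs may be empty. The argument $T=\infty$ denotes the supremum over $T$.

### A. Flow representation of the error

Let $L(k)$ be the Laplacian of $\mathcal G(k)$, and let $A(k)=I-\operatorname{diag}(m(k))L(k)$. This matrix is stochastic, so a nonzero initial error adds at most $\|e(s)\|_\infty$ to our upper bounds.

Given a probability row vector $\pi(T)$, define $\pi(k)=\pi(k+1)A(k)$ backward in time. Put $z_u(k)=m_u(k)\pi_u(k+1)$. The *flow* from $u$ to $v$ is $f_{uv}(k)=z_u(k)-z_v(k)$ if $\{u,v\}$ is an edge of $\mathcal G(k)$, and zero otherwise. Then
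$$\pi_u(k)=\pi_u(k+1)-\sum_v f_{uv}(k). \tag{2}$$
Write $F_k=\sum_{u<v}|f_{uv}(k)|$, and call $F=\sum_{k=s}^{T-1}F_k$ the *total flow*.

Antisymmetry of the errors gives
$$\pi(k+1)e(k+1)=\pi(k)e(k)+\sum_{u<v}f_{uv}(k)\epsilon_{uv}(k).$$
Let $\mathbf 1_i$ be the $i$-th unit vector. For $\pi(T)=\mathbf 1_i$ and $e(s)=0$, summation yields
$$e_i(T)=\sum_{k=s}^{T-1}\sum_{u<v}f_{uv}(k)\,\epsilon_{uv}(k). \tag{3}$$
Hence $W(s,T)$ is the largest total flow over all $i$ and all graph sequences.

**Remark 1.** Suppose the errors are random, antisymmetric and independent of the graphs, with second moments at most $b^2$. By (3) and Minkowski's inequality, the root mean square of $e_i(T)$ is at most $b\,W(s,T)$, whatever the correlations among the errors.

## IV. Worst-Case Analysis

### A. Gains with limiting proportions

Fix $0<\mu_1\le\dots\le\mu_{n-1}$. Put $S_j=\mu_1+\dots+\mu_j$ and $\lambda_j=\mu_j/S_j$, so that $\Lambda=\prod_{j<n}(1+\lambda_j)-1$. Define $\bar q_{uv}=\mu_v/(\mu_u+\mu_v)$ for $u,v\in\mathcal V_b$, together with $\bar q_{un}=1$ and $\bar q_{nu}=0$. These are the shares of gains proportional to $1/\mu_u$.

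**Assumption 3.** $\sum_k m_u(k)=\infty$ for $u\in\mathcal V_b$, and each sequence $p_{uv}(k)$ has bounded variation and converges to $\bar q_{uv}$.

**Theorem 1.** *Under Assumptions 1–3, the following hold.*

*(a) $\lim_{s\to\infty}W(s,\infty)=\Lambda(\mu)$. If the shares are constant, then $W(s,\infty)=\Lambda(\mu)$ for every $s$.*

*(b) Let $\gamma$ be a constant bias with $\gamma_{12}=1$ and $\gamma_{2j}=\gamma_{j1}=1$ for $3\le j\le n$. For every $s$,*
$$W^\gamma(s,\infty)\ \ge\ \Lambda':=3\prod_{j=3}^{n-1}(1+\lambda_j)-1 .$$
*Moreover, $\Lambda'\ge(3\Lambda-1)/4$, and $\Lambda'=\Lambda$ when $\mu_1=\mu_2$.*

The constant satisfies
$$n-1\ \le\ \Lambda(\mu)\ \le\ \min\Big\{2^{n-1}-1,\ (n-1)\frac{\mu_{n-1}}{\mu_1}\Big\}. \tag{4}$$
The first two bounds follow from $1/j\le\lambda_j\le1$. For the third, use $1+\lambda_j\le S_{j+1}/S_j$ for $j\le n-2$, which gives $\Lambda+1\le(S_{n-1}+\mu_{n-1})/\mu_1$. Only equal gains attain $n-1$, and widely separated gains approach $2^{n-1}-1$.

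The proof rests on three lemmas. The first constructs the weights of a Lyapunov function.

**Lemma 1.** *There are symmetric weights $\ell_{uv}\in(0,\Lambda]$, for distinct $u,v\in\{1,\dots,n\}$, such that the numbers $c_{uv}=\ell_{uv}\bar q_{uv}$ satisfy*
$$\ell_{uv}-\sum_{w\ne u,v}|c_{uw}-c_{vw}|\ge1,\qquad \sum_{w\neq u}c_{uw}\le\Lambda. \tag{5}$$

*Proof.* Let $R_2=1$. For $2\le j\le n-1$, let $R_{j+1}=R_j(1+\lambda_j)$ and $\kappa_j=R_j/S_j$. Then $\Lambda=2R_n-1$ and $\mu_j\kappa_j=R_{j+1}-R_j$. The sequence $\kappa_j$ is non-increasing, because $\kappa_{j+1}=\kappa_j(S_j+\mu_j)/S_{j+1}$.

Set $\ell_{uv}=\kappa_v(\mu_u+\mu_v)$ for $u<v<n$, and set $\ell_{un}=R_n$. All these weights are at most $R_n\le\Lambda$. For $u,w\in\mathcal V_b$ we have
$$c_{uw}=\mu_w\kappa_{\max(u,w)},\qquad c_{un}=R_n,\qquad c_{nu}=0 .$$
If $w<u$, then $c_{uw}\le\mu_{w+1}\kappa_{w+1}$. If $u<w<n$, then $c_{uw}=\mu_w\kappa_w$. Therefore, for $u<v\le n$,
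$$\sum_{w<v,\ w\ne u}c_{uw}\ \le\ \sum_{j=2}^{v-1}\mu_j\kappa_j=R_v-1. \tag{6}$$
Taking $v=n$ proves the second inequality in (5), and also the first for the pairs $\{u,n\}$.

Now let $u<v<n$. For $w>v$ we have $c_{uw}=c_{vw}$. For $w<v$ with $w\ne u$, we have $c_{uw}\ge c_{vw}=\mu_w\kappa_v$. The first expression in (5) thus equals $\kappa_vS_v-\sum_{w<v,\,w\ne u}c_{uw}$, which is at least 1 by (6). ∎

The second lemma bounds the total flow when the shares are only approximately $\bar q_{uv}$. For a pair $u,v\in\mathcal V_b$, define the *cost* of a sequence $q(s),\dots,q(T-1)\in[0,1]$ as
$$J_{uv}(q)=\sum_{k=s}^{T-2}|q(k+1)-q(k)|+\sum_{k=s}^{T-1}\big(m_u(k)+m_v(k)\big)\,|p_{uv}(k)-q(k)|. \tag{7}$$
Note that $J_{vu}(1-q)=J_{uv}(q)$.

**Lemma 2.** *Let Assumption 2 hold. Suppose that sequences $q_{uv}(k)\in[0,1]$, for $u<v<n$ and $s\le k<T$, satisfy*
$$|q_{uv}(k)-\bar q_{uv}|\le\delta<\frac1{2n\Lambda},\qquad \sum_{u<v<n}J_{uv}(q_{uv})\le\eta .$$
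*Then, for every graph sequence and every probability vector $\pi(T)$,*
$$F\le\frac{\Lambda\,(1+n\delta+4n^2\eta)}{1-2n\Lambda\delta}.$$

*Proof.* Extend the sequences by $q_{un}=1$ and $q_{vu}=1-q_{uv}$. Put $c^k_{uv}=\ell_{uv}q_{uv}(k)$ and $\theta=1-2n\Lambda\delta$. Since $|c^k_{uv}-c_{uv}|\le\Lambda\delta$, Lemma 1 gives
$$\ell_{uv}-\sum_{w\ne u,v}|c^k_{uw}-c^k_{vw}|\ge\theta,\qquad \sum_{w\ne u} c^k_{uw}\le\Lambda(1+n\delta)\le\Lambda+\tfrac12 . \tag{8}$$
On probability vectors, define the convex function
$$\Phi_k(\pi)=\sum_{u<v}|d_{uv}|,\qquad d_{uv}=c^k_{uv}\pi_u-c^k_{vu}\pi_v .$$
By (8), $0\le\Phi_k\le\Lambda(1+n\delta)$.

*Step 1: the slope of $\Phi_k$.* Fix $k$. Write $z_u=m_u(k)\pi_u$, and let
$$r=r(k)=\max_{u<v<n}(m_u+m_v)|p_{uv}-q_{uv}|.$$
The identity
$$(m_u+m_v)\,d_{uv}/\ell_{uv}=z_u-z_v-(m_u+m_v)(p_{uv}-q_{uv})(\pi_u+\pi_v)$$
shows that, for all distinct $u,v$,
$$d_{uv}\le0\ \Longrightarrow\ z_u-z_v\le r. \tag{9}$$

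Move mass from $u$ to $v$ at unit speed. Then $d_{uv}$, $d_{uw}$ and $d_{wv}$ decrease at the rates $\ell_{uv}$, $c^k_{uw}$ and $c^k_{vw}$, respectively. The other terms of $\Phi_k$ do not change.

While $z_u-z_v>2r$, implication (9) gives $d_{uv}>0$. It also shows that, for each other node $w$, at least one of $d_{uw}$ and $d_{wv}$ is positive. Thus $|d_{uw}|+|d_{wv}|$ has slope at most $|c^k_{uw}-c^k_{vw}|$. By (8), $\Phi_k$ then has slope at most $-\theta$. At all other times its slope is at most $2\Lambda+1$.

*Step 2: one edge.* Suppose that initially $z_u-z_v=h\ge0$, and move the mass $nh$ from $u$ to $v$. This mass is at most $\pi_u/2$. The gap $z_u-z_v$ decreases at rate $m_u+m_v$, from $h$ to $(1-\vartheta)h$, where $\vartheta=n(m_u+m_v)\le1$.

The set $[(1-\vartheta)h,h]\cap[0,2r]$ has length at most $2\vartheta r$. Hence a mass of at most $2nr$ moves while the gap is at most $2r$. The change in $\Phi_k$ is therefore at most
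$$-\theta nh+(2\Lambda+2)\,2nr\ \le\ -\theta nh+8n\Lambda r .$$

*Step 3: one iteration.* Split the edges of $\mathcal G(k)$ into $n$ matchings according to $u+v \bmod n$. For each matching, start from $\pi(k+1)$ and move $nf_{uv}(k)$ along each of its at most $n/2$ edges. The edges are disjoint, so Step 2 applies to them one after another. By (2), the average of the $n$ resulting vectors is $\pi(k)$. Convexity gives
$$\theta F_k\le\Phi_k(\pi(k+1))-\Phi_k(\pi(k))+4n^2\Lambda\, r(k).$$
Finally, $|\Phi_k-\Phi_{k-1}|\le\Lambda\sum_{u<v<n}|q_{uv}(k)-q_{uv}(k-1)|$ on probability vectors. Summing over $k$ yields $\theta F\le\Lambda(1+n\delta)+4n^2\Lambda\eta$. ∎

The third lemma supplies the extremal switching in an idealized form. The *move* $u\to v$ is the linear map on $\mathbb R^n$ that transfers the signed amount $\bar q_{uv}\pi_u-\bar q_{vu}\pi_v$ from coordinate $u$ to coordinate $v$. This amount is the *yield* of the move. A *word* is a finite sequence of moves, and its yield is the sum of their yields. The moves $u\to v$ and $v\to u$ are the same map, with opposite yields.

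**Lemma 3.** *Starting from $\mathbf 1_1$, there are words with yield arbitrarily close to $\Lambda$. There are also words with yield arbitrarily close to $\Lambda'$ that use only the moves $1\to2$, $2\to j$ and $j\to1$, for $j\ge3$.*

*Proof.* Let $\nu_j=(\mu_1,\dots,\mu_j,0,\dots,0)/S_j$ for $j<n$. Let $\nu_n=\mathbf 1_n$ and $\lambda_n=1$.

Write $\pi\overset{y}{\leadsto}\pi'$ if some sequence of words, each applied to $\pi$, has results tending to $\pi'$ and yields tending to $y$. This relation is closed under limits in $(\pi',y)$. It is also transitive, with yields adding: choose the second word first, and use its continuity to choose the first.

*Claim.* Let $a<j\le n$. Suppose that $-\mathbf 1_a\overset{y}{\leadsto}-\nu_{j-1}$ by words on $\{1,\dots,j-1\}$. Then these words and the move $a\to j$ give
$$\nu_{j-1}\overset{\lambda_j(1+y)}{\leadsto}\nu_j .$$
The same holds with all four vectors negated and the move $j\to a$ in place of $a\to j$.

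To prove the claim, let $\psi(x)=(1-x)\nu_{j-1}+x\mathbf 1_j$. On $\psi(x)$, the move $a\to j$ has yield $h=\omega(\lambda_j-x)$, where
$$\omega=\frac{\mu_aS_j}{S_{j-1}(\mu_a+\mu_j)}\quad(j<n),\qquad \omega=\frac{\mu_a}{S_{n-1}}\quad(j=n).$$
In both cases $0<\omega\le1$. The result of the move is $\psi(x)-h\mathbf 1_a+h\mathbf 1_j$.

Words on $\{1,\dots,j-1\}$ fix $\nu_{j-1}$ and $\mathbf 1_j$ and have zero yield on them. By linearity, $\psi(x)\overset{h(1+y)}{\leadsto}\psi(x+h)$. Iterating from $x=0$ drives $x$ to $\lambda_j$, and $\psi(\lambda_j)=\nu_j$. The negated case is the same computation. This proves the claim.

Suppose first that all moves are allowed. Reversing the direction of every move shows that $\mathbf 1_1\overset{y}{\leadsto}\nu_{j-1}$ implies $-\mathbf 1_1\overset{y}{\leadsto}-\nu_{j-1}$. The claim with $a=1$ then gives, by induction, $\mathbf 1_1\overset{y_j}{\leadsto}\nu_j$, where
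$$y_1=0,\qquad 1+y_j=(1+y_{j-1})(1+\lambda_j).$$
Since $\lambda_n=\lambda_1=1$, we obtain $y_n=\Lambda$.

Now allow only the restricted moves. We construct relations $\mathbf 1_1\overset{y_j^+}{\leadsto}\nu_j$ and $-\mathbf 1_2\overset{y_j^-}{\leadsto}-\nu_j$. The move $1\to2$ gives $y_2^+=\mu_2/S_2$ and $y_2^-=\mu_1/S_2$. For $j\ge3$, the claim with $a=2$ and its negated form with $a=1$ give
$$y_j^\pm=y_{j-1}^\pm+\lambda_j(1+y_{j-1}^\mp).$$
So $2+y_j^++y_j^-$ starts at 3 and is multiplied by $1+\lambda_j$ at stage $j$. Finally, $y_n^+=1+y_{n-1}^++y_{n-1}^-=\Lambda'$. ∎

**Proof of Theorem 1.** Apply Lemma 2 with $q_{uv}=p_{uv}$. By Assumption 3, we may take $\delta,\eta\to0$ as $s\to\infty$, uniformly in $T$. For constant shares we may take $\delta=\eta=0$. This proves the upper bounds.

For the lower bounds, fix a word and an integer $s_0\ge s$. Assign to its moves disjoint time intervals after $s_0$, in reverse chronological order. On the interval of a move $u\to v$, let $\{u,v\}$ be the only edge and let $\epsilon_{uv}=1$. Make the interval long enough that $\sum_k(m_u+m_v)\ge s_0$ on it. Use empty graphs at all other times.

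Within such an interval $\pi_u+\pi_v$ is constant, and
$$\pi_v(k)=\pi_v(k+1)+(m_u+m_v)\big(p_{uv}(k)(\pi_u+\pi_v)-\pi_v(k+1)\big).$$
As $s_0\to\infty$, the backward map of the interval therefore tends to the move $u\to v$. The contribution of the interval to (3) is the net mass it transfers from $u$ to $v$. Taking $T$ after all the intervals and $\pi(T)=\mathbf 1_1$, we see that $e_1(T)$ tends to the yield of the word.

Lemma 3 now gives $W(s,\infty)\ge\Lambda$. For the restricted words, the errors used agree with $\gamma$, so $W^\gamma(s,\infty)\ge\Lambda'$. The remaining assertions follow from $\Lambda'+1=3(\Lambda+1)/(2+2\lambda_2)$ and $1/2\le\lambda_2<1$. ∎

### B. Arbitrary gains

We now drop Assumption 3. Define the *mismatch* of two nodes $u,v\in\mathcal V_b$ by
$$K_{uv}(s,T)=\min_q J_{uv}(q).$$
In the language of interpolation theory, this is a $K$-functional between bounded variation and a weighted $\ell^1$ norm. It is superadditive over disjoint time intervals. By compactness, $K_{uv}(0,\infty):=\sup_TK_{uv}(0,T)$ is finite exactly when some sequence $q$ of bounded variation satisfies
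$$\sum_k\big(m_u(k)+m_v(k)\big)\,|p_{uv}(k)-q(k)|<\infty .$$
We call the gains *$\rho$-comparable* if $m_u(k)\le\rho\, m_v(k)$ for all $u,v\in\mathcal V_b$ and all $k$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $s<T$.*

*(a) With $\Lambda_*=2^{n-1}-1$,*
$$\tfrac12\max_{u<v<n}K_{uv}(s,T)\ \le\ W(s,T)\ \le\ 20\,n^5\Lambda_*^2\Big(1+\sum_{u<v<n}K_{uv}(s,T)\Big).$$
*For $\rho$-comparable gains one may take $\Lambda_*=\rho(n-1)$. In particular, $W(0,\infty)$ is finite if and only if every $K_{uv}(0,\infty)$ is finite.*

*(b) If the gains are $\rho$-comparable, $\gamma$ is a constant bias, and $u,v,w\in\mathcal V_b$ are distinct, then*
$$W^\gamma(s,T)\ \ge\ \frac{|\gamma_{uv}+\gamma_{vw}+\gamma_{wu}|}{24\rho}\,K_{uv}(s,T)-2 .$$

Boundedness for the whole network can thus be tested one pair at a time, even when gain ratios are unbounded. The index bias has circulation $\pm1$ around every triangle. So, for comparable gains and $n\ge4$, this one constant bias detects every failure of the condition.

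**Proof of Theorem 2.** *Lower bound in (a).* Let $\{u,v\}$ be the only edge at all times, and take $\pi(T)=\mathbf 1_u$. Put $q(k)=\pi_v(k+1)$. Then $f_{uv}(k)=(m_u+m_v)(p_{uv}(k)-q(k))$, and by (2) the increments of $q$ are flows as well. Each of the two sums in (7) is therefore at most $F$, which gives $K_{uv}\le2W$.

*Upper bound in (a).* Choose a minimizer $q_{uv}$ for every pair, and let $\eta_0=1/(4n\Lambda_*)$. We first bound the flow during a nonempty interval $I$ on which the restrictions of these sequences have total cost at most $\eta_0$.

Let $M_u=\sum_{k\in I}m_u(k)$ and $\mu_u=1/M_u$, and relabel the nodes so that $\mu$ is non-decreasing. By (4), $\Lambda(\mu)\le\Lambda_*$. The number $\bar q_{uv}=M_u/(M_u+M_v)$ is the average of $p_{uv}$ over $I$ with weights $m_u+m_v$. There are two cases for each pair.

- If $M_u+M_v\ge1$, then $|q_{uv}(k)-\bar q_{uv}|\le\eta_0$ throughout $I$. Indeed, the first sum in (7) bounds the distance from $q_{uv}(k)$ to the weighted average of $q_{uv}$. The second sum bounds the distance from that average to $\bar q_{uv}$.
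- If $M_u+M_v<1$, replace $q_{uv}$ on $I$ by the constant $\bar q_{uv}$. Its cost is less than 1.

Lemma 2 now applies with $\delta=\eta_0$ and $\eta=n^2/2$. The flow during $I$ is at most $\Lambda_*(5/2+4n^4)$.

Next, charge to each time $k$ the terms with index $k$ in (7), summed over all pairs. Cut $[s,T)$ into consecutive blocks, ending a block as soon as its charge exceeds $\eta_0$. There are at most $1+4n\Lambda_*\sum K_{uv}$ blocks.

Each block consists of a possibly empty interval of the kind just treated, followed by at most one more step. A single step has $F_k\le(n-1)\sum_uz_u(k)\le1/2$. So each block carries a flow of at most $5n^4\Lambda_*$, and the upper bound follows.

*Part (b).* Take $\pi(T)=\mathbf 1_u$ and construct the graphs backward in time. For each $(i,j)\in\{(u,v),(v,w),(w,u)\}$, include the edge $\{i,j\}$ at time $k$ exactly when $z_i(k)>z_j(k)$. Include no other edges. This is well defined, because $z(k)$ depends only on later graphs. All flow follows the cyclic orientation, and $F_k$ is the difference between the largest and smallest of $z_u(k),z_v(k),z_w(k)$.

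Let $\Gamma=\gamma_{uv}+\gamma_{vw}+\gamma_{wu}$. On the three oriented edges we can write $\gamma_{ij}=\Gamma/3+\phi_i-\phi_j$, with $|\phi_i-\phi_j|\le2$. By (2) and (3),
$$e_u(T)=\frac{\Gamma F}{3}+\sum_{i\in\{u,v,w\}}\phi_i\big(\pi_i(T)-\pi_i(s)\big).$$
The last sum is a difference of two averages of $\phi$, so $|e_u(T)|\ge|\Gamma|F/3-2$.

It remains to show that $K_{uv}\le8\rho F$. With $\pi=\pi(k+1)$, define
$$q(k)=\frac{\pi_v}{\max\{\pi_u+\pi_v,\ 1/(2\rho)\}}.$$
This expression is $2\rho$-Lipschitz in each of $\pi_u$ and $\pi_v$, so the variation of $q$ is at most $4\rho F$.

The $k$-th term of the second sum in (7) is $|m_u(1-q)-m_vq|$. If $\pi_u+\pi_v\ge1/(2\rho)$, it equals $|z_u-z_v|/(\pi_u+\pi_v)\le2\rho F_k$. Otherwise, let $m^+=\max(m_u,m_v)$. Then $\pi_w\ge1/2$, so $z_w\ge m^+/(2\rho)$, while $\min(z_u,z_v)\le m^+/(4\rho)$. In this case the term is at most $m^+\le4\rho F_k$. The second sum is therefore also at most $4\rho F$. ∎

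**Remark 2.** If $W(0,\infty)=\infty$, then a single trajectory has unbounded error. Indeed, $W(0,T)\le W(0,s)+W(s,T)$, so $W(s,\infty)=\infty$ for every $s$. We can therefore concatenate finite segments, the $j$-th of which generates an error exceeding the inherited error by at least $j$. Arbitrarily long stretches of complete graphs may be inserted between segments. The same argument applies to $W^\gamma$. The segments themselves contain long disconnections, so there is no conflict with the convergence theorems of [1].

## V. Consequences for the Iteration Schedule

Suppose now that each node reads its gain from its own clock, so that $m_u(k)=g(\tau_u(k))$.

### A. Constant skews

**Corollary 1.** *Let $\tau_u(t)=\alpha_ut+\beta_u$ with $0<\alpha_1\le\dots\le\alpha_{n-1}$, and let $g(\tau)=c_1/(\tau+c_2)$. Under Assumptions 1 and 2, $W(0,\infty)$ is finite, and*
$$\lim_{s\to\infty}W(s,\infty)=\Lambda(\alpha)\le(n-1)\frac{\alpha_{n-1}}{\alpha_1}.$$

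*Proof.* The share $p_{uv}(k)$ is a ratio of positive affine functions of $k$. It is therefore monotone, and its limit is $\alpha_v/(\alpha_u+\alpha_v)$. Apply Theorem 1 with $\mu=\alpha$, the bound (4), and Theorem 2(a). ∎

For the skew ratio $1+4\times10^{-5}$ used in [1], discarding the schedule raises the asymptotic amplification by at most $0.004\%$.

### B. Wandering skews

The conclusion changes when a skew may vary with time.

**Theorem 3.** *Let Assumptions 1 and 2 hold. Let $g:[0,\infty)\to(0,1/(2n)]$ be non-increasing, with $g(t)\to0$ and $\sum_kg(k)=\infty$. For every $\sigma\in(0,1)$ there is a continuous piecewise linear clock $\tau$, with $\tau(0)=0$ and slopes in $[1-\sigma,1+\sigma]$, such that the gains $m_1(k)=g(k)$ and $m_2(k)=g(\tau(k))$ give $W(0,\infty)=\infty$.*

*If in addition $n\ge4$, the other nodes of $\mathcal V_b$ use $g(k)$, and $\sup_t g(t)/g(2t)<\infty$, then $W^\gamma(0,\infty)=\infty$ for the index bias.*

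**Proof of Theorem 3.** Let $H=\lceil1/\sigma\rceil$, and put
$$t_j=2^jH,\qquad g_j=g(t_j),\qquad a_j=t_jg_j,\qquad \Delta_j=g_j-g_{j+1}.$$
For $j\ge3$, say that the clock makes *excursion $j$* if $\tau(t)-t$ behaves as follows. It vanishes on $[t_{j-3},t_{j-2}]$ and rises linearly to $2^{j-2}$ at $t_{j-1}$. It stays at that value until $t_{j+1}$ and returns linearly to zero at $t_{j+2}$. The slopes of $\tau$ then differ from 1 by at most $1/H$.

Suppose excursion $j$ is made, and let $q$ attain $K_j:=K_{12}(t_{j-3},t_{j+2})$. On $[t_{j-3},t_{j-2})$ we have $p_{12}=1/2$ and $\sum(m_1+m_2)\ge a_{j-1}/2$. Hence $|q-1/2|\le2K_j/a_{j-1}$ at some time in this interval. The variation of $q$ is at most $K_j$, so throughout the excursion
$$|q-\tfrac12|\le K_j\,(1+2/a_{j-1}).$$

On $[t_{j-1},t_{j+1})$ we have $\sum(m_1+m_2)\le6a_{j-1}$. On the same interval, telescoping gives
$$\sum_k(m_1+m_2)\big(p_{12}-\tfrac12\big)=\frac12\sum_{i=0}^{2^{j-2}-1}\big(g(t_{j-1}+i)-g(t_{j+1}+i)\big)\ \ge\ \frac{t_j\Delta_j}{8H}.$$
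By the triangle inequality, the left side is at most $K_j+6a_{j-1}K_j(1+2/a_{j-1})$. Therefore
$$K_j\ge\frac{b_j}{104H},\qquad b_j:=\frac{t_j\Delta_j}{1+a_{j-1}}. \tag{10}$$

We claim that $\sum_jb_j=\infty$. The factor $t_j/(1+a_{j-1})=(1/t_j+g_{j-1}/2)^{-1}$ is non-decreasing in $j$, and $\sum_{j\ge i}\Delta_j=g_i$. Hence
$$\sum_{j\ge i}b_j\ge\frac{a_i}{1+a_{i-1}}.$$
If the series converged, we would have $a_i\le(1+a_{i-1})/2$ for large $i$. Then $(a_i)$ would be bounded, and $\sum_jt_j\Delta_j$ would be finite. It would follow that
$$\sum_{k\ge H}g(k)\le\sum_ia_i=\sum_i t_i\sum_{j\ge i}\Delta_j\le2\sum_jt_j\Delta_j<\infty,$$
contrary to the hypothesis.

Choose a residue class modulo 5 on which $\sum b_j$ diverges. Let the clock make all excursions in that class, and put $\tau(t)=t$ elsewhere. These excursions do not overlap, so (10) and superadditivity give $K_{12}(0,\infty)=\infty$. Theorem 2(a) proves the first assertion.

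Since $t\le\tau(t)\le2t$, the additional hypotheses make the gains comparable. Theorem 2(b) then proves the second assertion. ∎

**Remark 3.** For $g(\tau)=c_1/(\tau+c_2)$ the divergence is slow. Consider any clocks with $\tau_u(0)=0$ and slopes in $[1-\sigma,1+\sigma]$, where $\sigma\le1/2$. Differentiating $\log(m_u/m_v)$ gives
$$|p_{uv}'(t)|\le\frac{\sigma}{(1-\sigma^2)(t+c_2)}.$$
Taking $q=p_{uv}$ in (7), Theorem 2 gives $W(0,T)=O(1+\sigma\log T)$. On the other hand, $b_j\to c_1/(2+2c_1)$ in (10). The worst-case growth as $T\to\infty$ is therefore of order $\sigma\log T$, with constants depending on $n$ and $g$.

### C. A schedule with short pauses

Theorem 3 concerns nodes that are always willing to communicate. Short pauses are enough to avoid its conclusion.

Let $g$ be as in Theorem 3, and suppose $|\tau_u(t)-t|\le\sigma t$ for all $u$, with $\sigma\le1/10$. Let node $u$ communicate at time $k$ only if
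$$(1+\sigma)2^j\le\tau_u(k)<(1-\sigma)2^{j+1}$$
for some $j\ge0$, and let it then use the gain $g(2^j)$.

This condition implies $2^j\le k<2^{j+1}$, so all communicating nodes use the same gain. A silent node has no edges, so we may assign it that gain too. Lemma 2 with $\delta=\eta=0$ then bounds the amplification by $n-1$ at every horizon.

A node is silent at a time $k\ge1$ only if $k$ is within a factor $(1+\sigma)/(1-\sigma)$ of a power of two. It therefore misses $O(\sigma T+\log T)$ of the first $T$ iterations. By comparison, for fixed unequal skew bounds, the schedule of [1] permits only $O(\log T)$ iterations by time $T$.

## VI. Conclusion

With bounded shared measurement errors, prescribed gains at most $1/(2n)$ and arbitrary switching, the worst-case error of DiSync is governed by the pairwise shares of the gains. Constant shares of non-summable gains give the exact amplification (1), which equal gains minimize. Varying shares keep the amplification finite exactly when every pairwise mismatch is finite. Constant skews therefore need no schedule for boundedness, and short pauses are enough to handle wandering skews.

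Three questions remain open. We have not optimized the dependence on $n$ in Theorem 2. For constant biases, the exact constant when $\mu_1<\mu_2$ and the boundedness criterion for incomparable gains are not determined here. Finally, gains that depend on the current graph, such as those in the initial phase of DiSync-I [1], lie outside Assumption 2.
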